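# A Simple Proof That Optimal Task Cascades Are NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A task cascade classifies documents by trying a sequence of cheap LLM calls before resorting to an expensive oracle. Shankar, Zeighami, and Parameswaran showed that finding the cheapest cascade that meets an accuracy target is NP-hard, even with one proxy model that always reads whole documents. Their proof inherits its hardness from Min-Sum Set Cover, itself an ordering problem. We give a short reduction directly from Vertex Cover that never compares orderings. It uses one observation: two documents that receive the same answers leave a cascade together. Small changes to the argument cover thresholds fixed in advance, and show that approximation within $(1-\varepsilon)\ln|D|$ is NP-hard on $|D|$ documents at every fixed accuracy target.

## 1 Introduction

Running a large language model (LLM) on every row of a table is expensive. The *task cascades* of Shankar, Zeighami, and Parameswaran [1] lower this cost by first putting simpler *surrogate* questions to a cheap *proxy* model. Only the documents that these questions fail to settle go to the accurate *oracle* model. The following example shows why choosing the questions is hard.

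**Example 1.1 (Contract Screening).** An analyst asks of each contract in an archive: *"Does it name a sanctioned firm?"* The proxy can reliably answer only narrower questions, of the form *"Does it name firm $v$?"* A "yes" settles a contract at once. A "no" is safe to accept only when the questions asked so far catch every offending contract. If most contracts are clean, the bill is governed by how many questions this takes.

The hardness theorem of [1, Theorem 3.1] states that constructing an optimal task cascade is NP-hard, even with a single proxy and no document pruning. This is the theorem we reprove. The statistical guarantee in [1] is a separate result, which we do not revisit.

**Prior Work and Limitations.** The proof in [1], like an earlier one by Streeter [2] for cascades of abstaining models, reduces from Min-Sum Set Cover (MSSC). In MSSC one orders a family of sets, and each item pays the position of the first set containing it. This is already a cascade problem in different words, so the reason for hardness lies in the cited theorem on MSSC [3]. One can make that route elementary by starting from Exact Cover by 3-Sets, as Happach and Schulz [4, Theorem 6] do for related scheduling problems. The argument then bounds the sum of the exit positions of all items and examines when equality holds.

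**Count the Tasks, Ignore Their Order.** We follow a single exit position instead. We add many *blank* documents, like the clean contracts of Example 1.1. They all leave at the same task, and they account for almost all of the cost. A cascade can safely release them exactly when it has asked about a vertex cover. The device of a heavily weighted all-negative input comes from hardness proofs for decision trees, by Qiu, Cox, and Davis [5] and by Cicalese, Laber, and Saettler [6]. Our contribution is to observe that class-specific thresholds let it apply directly to task cascades.

We obtain the following:

1. A complete proof of the hardness theorem whose only outside ingredient is the NP-hardness of Vertex Cover [7]. It does not need the free cache, infinite oracle cost, or random answers used in [1].
2. Two extensions of the same argument: hardness with fixed thresholds, and logarithmic hardness of approximation at every fixed accuracy target.

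Section 2 defines the problem and Section 3 proves the theorem. Section 4 gives the extensions, on which the main proof does not depend. Section 5 discusses related work.

## 2 Problem Setup and Approach

### 2.1 Setup

**Problem Setting.** We use the model of [1]. The input contains a collection $D$ of documents, the oracle's label for each, and a set of candidate *configurations* $(m,o,f)$. Here $m$ is a model, $o$ is an operation (a prompt), and $f$ is the fraction of the document that is read. A table gives the predicted class and the confidence of each configuration on each document.

A *task* is a configuration together with a threshold $\tau^c$ for each class $c$. A *cascade* is a sequence of tasks. A document *exits* at the first task whose confidence is at least the threshold of the class it predicts, and the document receives that class. A document that never exits is labeled by the oracle. Our proofs hold whether or not a configuration may be used more than once.

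**Confidence Scores.** In our instances every confidence equals 1. A task therefore either *accepts* class $c$, by setting $\tau^c\le 1$, or passes on all documents for which it predicts $c$, by setting $\tau^c=\infty$ as in [1, Section 3.2.1].

**Cost Model.** Fix any rational prices $\lambda_{\rm in}>0$ per new token and $\lambda_{\rm cached}\in[0,\lambda_{\rm in}]$ per cached token. Our instances have one proxy and $f=1$ throughout. By padding, all documents have $L$ tokens and all surrogate prompts have $P\ge1$ tokens.

The first proxy call on a document then costs $(L+P)\lambda_{\rm in}$, and each later call costs $b=L\lambda_{\rm cached}+P\lambda_{\rm in}>0$. Put $a=L(\lambda_{\rm in}-\lambda_{\rm cached})\ge0$. A document that sees $j\ge1$ tasks pays

$$a+bj, \tag{1}$$

plus the cost $R$ of an oracle call if it never exits. At any fixed positive oracle token price, we can make $R$ exceed any polynomially bounded value by padding the original operation.

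**Problem Statement.** Given a target $\alpha\in(0,1]$, a cascade is *feasible* if it agrees with the oracle on at least $\alpha|D|$ documents. The goal is a feasible cascade of minimum total cost. In [1] the target must be met with probability at least $1-\delta>0$. Our models are deterministic, so the two requirements coincide.

### 2.2 Overview of Our Approach

We turn a graph into Example 1.1, with vertices as firms and edges as offending contracts. The budget allows $k$ proxy calls per document on average. We add enough blank documents that $k+1$ calls on each blank would already exceed it.

## 3 NP-Hardness of Optimal Task Cascades

Vertex Cover asks, given a graph $G=(V,E)$ and an integer $k$, whether some set of at most $k$ vertices meets every edge. It is NP-hard [7], and we may assume $E\ne\emptyset$ and $1\le k\le|V|$.

**Theorem 3.1.** *Finding a minimum-cost feasible task cascade is NP-hard, even with a single proxy model, all document fractions equal to 1, two classes, and $\alpha=1$.*

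*Proof.* Given $(G,k)$, create one document for each edge, mentioning its two endpoints. Add $N=k|E|+1$ blank documents, which mention no vertex. The oracle labels edge documents True and blanks False. For each vertex $v$ there is one configuration $(m,o_v,1)$, which answers *"Does the document mention $v$?"* correctly with confidence 1. The choice of $N$ gives

$$k|D|=kN+k|E|<(k+1)N. \tag{2}$$

Let $B=(a+bk)|D|$, and take any oracle cost $R>B$. This instance can be built in polynomial time. We claim that $G$ has a vertex cover of size at most $k$ if and only if some feasible cascade costs at most $B$.

*From a cover to a cascade.* Ask about the vertices of the cover in any order. Accept True at every task, and accept False only at the last. Each edge document exits with True at the first task that asks about one of its endpoints. Each blank exits with False at the last task. All labels are correct and no document sees more than $k$ tasks, so the cost is at most $B$.

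*From a cascade to a cover.* Take a feasible cascade of cost at most $B$. It never calls the oracle, since $R>B$, so by (1) it makes at most $k|D|$ proxy calls. The blanks receive identical answers, so they all exit at the same task, say the $j$th, with label False. This takes $jN$ calls, so $j\le k$ by (2).

Suppose some edge has neither endpoint among the vertices of the first $j$ tasks. Its document receives the same answers from these tasks as a blank, so it also exits with False. This contradicts $\alpha=1$. Hence these at most $k$ vertices form a cover.

Comparing the cost of an optimal cascade with $B$ therefore decides Vertex Cover. ∎

The proof applies unchanged to the particular costs chosen in [1], namely $\lambda_{\rm cached}=0$, $b=1$, and $R=\infty$.

## 4 Extensions

### 4.1 Hardness with Fixed Thresholds

The assembly procedure of [1] sets each task's thresholds before it selects and orders tasks. The same instance shows that this narrower problem is also hard.

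**Proposition 4.1.** *Theorem 3.1 remains true if every candidate comes with fixed thresholds under which it never assigns a wrong label.*

*Proof.* Use the instance above with a finite $R>B$, and let every task accept only True. Every cascade is then feasible, and every blank sees all the tasks and then the oracle. Set the budget to $B+NR$. A cover of size at most $k$ gives a cascade within this budget.

Conversely, a cascade within the budget spends at most $B<R$ apart from the oracle calls on blanks. No edge document reaches the oracle, so the vertices of the tasks form a cover. By (1) there are at most $k|D|$ proxy calls. Each task is run on all $N$ blanks, so by (2) there are at most $k$ tasks. ∎

### 4.2 Hardness of Approximation at Any Accuracy Target

Nothing in Section 3 used the fact that an edge has exactly two endpoints. Let $E$ now be any nonempty family of nonempty subsets of $V$. A *hitting set* is a subset of $V$ that meets every member of $E$. Finding a smallest one is Set Cover with the roles of sets and elements exchanged.

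Dinur and Steurer [8, Corollary 1.5] proved that, for every $\eta>0$, it is NP-hard to approximate Set Cover within $(1-\eta)\ln n$, where $n$ is the size of the instance. In our notation $n\ge|E|$.

**Theorem 4.2.** *Fix a rational $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm finds, for all sufficiently large $|D|$, a feasible cascade costing at most $(1-\varepsilon)\ln|D|$ times the optimum. This holds with a single proxy, all fractions equal to 1, and two classes.*

*Proof.* Fix an integer $q\ge1/\alpha$ with $(1+1/q)^2(1-\varepsilon)\le1-\varepsilon/2$. Build the instance of Section 3, with one document mentioning the vertices of each member of $E$, and make these changes:

- Use $N=q|E|$ blanks, so that $|D|=(1+1/q)N$.
- Let the oracle label $r=\lfloor(1-\alpha)|D|\rfloor$ of the blanks True. There are enough blanks because $\alpha|D|\ge|E|$. The proxy's answers are unchanged.
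- Pad the surrogate prompts so that $P\ge qL$, which gives $a\le b/q$.
- Take $R\ge bN|V|$.

A cascade is feasible exactly when it makes at most $r$ errors. Let $k^*\ge1$ be the size of a smallest hitting set. The cascade built from that set in Section 3 errs only on the $r$ relabeled blanks, so the optimal cost is at most

$$(a+bk^*)|D|\le(1+1/q)^2\,bNk^*. \tag{3}$$

From any feasible cascade $\pi$ we can read off a hitting set $S$ with $bN|S|\le\mathrm{Cost}(\pi)$. If $\pi$ calls the oracle, take $S=V$. Otherwise the blanks exit together with False at some task $j$, paying at least $bNj$ in total. They use up all $r$ permitted errors, so no other document may exit with False. As before, the vertices of the first $j$ tasks form a hitting set, which we take as $S$.

By (3), an algorithm as in the statement would give

$$|S|\le(1-\varepsilon/2)\ln\big((q+1)|E|\big)\,k^*\le(1-\varepsilon/3)\ln|E|\cdot k^*$$

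once $|E|$ exceeds a constant. Instances with bounded $|E|$ can be solved exactly in polynomial time, since $k^*\le|E|$. By [8], this implies P = NP. ∎

## 5 Related Work

**Cascade Optimization.** Feige, Lovász, and Tetali [3] showed that the greedy algorithm approximates MSSC within a factor of 4, and that any smaller constant is NP-hard to achieve. Streeter [2] carried both results over to cascades of abstaining models. His upper bound does not conflict with Theorem 4.2, because it compares against cascades whose stages meet the accuracy constraint at every greedy iteration. At $\alpha=1$, the last task of our cascade is accurate only after the other tasks have run. More recently, CascadeFilter [9] optimizes thresholds jointly for a fixed three-stage cascade, where the selection problem studied here does not arise.

**Decision Trees and Lists.** With all confidences equal to 1, a cascade is essentially a decision list [10]. The link between covers and short rules consistent with a sample is classical; see Haussler [11]. The argument closest to ours is that of Qiu, Cox, and Davis [5, Theorem 1]. They reduce Set Cover to minimizing the expected cost of a classification tree by placing most of the probability on an all-zero pattern, and our blanks play the same role. Cicalese, Laber, and Saettler [6] use Set Cover to prove logarithmic hardness of approximation for the expected cost of trees, even with two classes. Theorem 4.2 is an analogue for cascades.

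## 6 Conclusion

To release a blank document safely, a cascade must first have told it apart from every positive document. The fewest questions that do so form a minimum vertex cover. This observation and one counting inequality prove that optimal task cascades are NP-hard, without any result on min-sum ordering.
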